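# How Many Edges Can Rejected Independence Tests Force in a Bayes Net?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some Bayes net learners trust an independence test only when it rejects, and look for a graph that entails the detected dependencies with as few edges as possible. This paper asks how many edges $N$ rejections can force on $n$ variables. For $n\le N\le 2^n$ the answer is $\Theta\big(n\log N/\log(2n/\log N)\big)$. In particular, every polynomial-size list of dependencies is entailed by a graph with $O(n)$ edges. For $N=n^c$ we find the exact limiting number of edges per node, for all $c>1$ outside an explicit countable set. The limit is a step function of $c$ with infinitely many jumps below each integer $2,3,\dots$. It follows that, for fixed $k\ge1$, every target with at least $(2k+1)n$ edges needs $n^{k+1-o(1)}$ dependencies before edge minimization selects it. Conversely, $n^{3d+3}$ dependencies suffice for targets of maximum in-degree $d$, while some targets with fewer than $2n$ edges need exponentially many.

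## 1 Introduction

A Bayes net represents dependencies among random variables by a directed acyclic graph (DAG). Constraint-based methods learn the DAG from conditional independence tests. Since a test may fail to reject merely for lack of data, Schulte, Frigo and Greiner [11] treat only rejections as hard constraints. Their IGES procedure stores the detected dependencies in a cache and searches for a graph that covers the cache with few edges. We study the strength of this kind of evidence. Let $F(n,N)$ be the least $m$ such that every list of at most $N$ dependencies on $n$ variables is covered by a DAG with at most $m$ edges.

**Motivation.** When all dependencies of the target are eventually observed, edge minimization identifies the target and does so with an optimal number of mind changes [12]. A practical method observes only a small part of them. If it has collected $N$ rejections, then no graph with more than $F(n,N)$ edges is a minimum-edge explanation of its cache. This holds however the tests were chosen and however large the sample is. One might expect $F$ to reach order $n^2$ once every pair has been tested with polynomially many conditioning sets. In fact it stays linear in $n$.

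**Overview of Results.** Theorem 1 gives the order of $F$. Theorem 2, the main result, gives a formula for $\lim_n F(n,n^c)/n$. Some of its values are as follows.

| $c$ | $(1,\frac53)$ | $(\frac53,\frac74)$ | $(\frac74,\frac95)$ | … | $(2,\frac{19}7)$ | $(\frac{19}7,\frac{11}4)$ | … | $(3,\frac{49}{13})$ |
|---|---|---|---|---|---|---|---|---|
| limit | $2$ | $\frac94$ | $\frac{12}5$ | … | $4$ | $\frac{21}5$ | … | $6$ |

The extremal lists mix three kinds of test. Two of them condition on almost nothing and on almost everything, much like the SIN tests used in [11]. The third conditions on a sparse random set and forces most nodes to have large Markov blankets. The fractional values are the cost of these blankets.

Section 2 fixes notation. Section 3 constructs the covering graphs and proves them optimal. Section 4 applies the results to individual targets.

**Contributions.** (1) The order of $F(n,N)$ for $n\le N\le2^n$. (2) Its leading constant for $N=n^c$, for all but countably many $c>1$. (3) Lower and upper bounds on the number of dependencies that edge minimization needs to identify a given target.

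**Related Work.** *Counting tests.* The closest results are those of Zhang, Shiragur and Uhler [14] and of Franquesa Monés, Zhang and Uhler [5]. Let $s$ be the size of the largest undirected clique in the essential graph of the target. They show that verification needs $2^{\Omega(s)}$ tests, and [5] shows that $n^{O(s)}$ tests suffice for learning when both outcomes are trusted. Applied to the complete graph, their lower bounds say that forcing all $\binom n2$ edges takes exponentially many dependencies. Our bounds cover the range from linear to quadratic edge counts, and apply also to targets with $s=1$.

*Rarity of d-separation.* Feigenbaum et al. [4] use common parents and common children to show that a random set seldom d-separates two nodes of a random DAG. Their bound tends to zero only when the expected number of edges grows faster than $n^{3/2}$. We design graphs with $O(n)$ edges in which d-separation is polynomially rare for every size of conditioning set.

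*Edge minimization.* Finding a minimum-edge graph for given dependencies is NP-hard [3, 12]. Raskutti and Uhler [10] study sparsest graphs given all independence facts. Wienöbst and Liśkiewicz [13] characterize the graphs that match both outcomes of all low-order tests. The quantity studied in Section 4 is an instance of preference-based teaching with positive examples [6]. To our knowledge, $F$ has not been studied before.

## 2 Basic Definitions

Graphs have node set $\mathbf V$, with $|\mathbf V|=n$, unless stated otherwise. We write $|G|$ for the number of edges of $G$. Logarithms are to base 2. A **dependency** is a triple $(X,Y\mid S)$ with $X\ne Y$ and $S\subseteq\mathbf V-\{X,Y\}$. A DAG **covers** it if $X$ and $Y$ are d-connected given $S$. The set of dependencies covered by $G$ is $\mathcal D(G)$, and $G,H$ are **equivalent** if $\mathcal D(G)=\mathcal D(H)$. Any list of dependencies can occur as a list of correct rejections, since all of them hold in a generic Gaussian distribution.

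The **moral graph** of a DAG joins two nodes if they are adjacent or have a common child. The **Markov blanket** of a node is its set of neighbors in the moral graph. We use three standard facts [7, 9].

1. Let $\mathcal M$ be the moral graph of the subgraph induced by $\{X,Y\}\cup S$ and its ancestors. Then $(X,Y\mid S)$ is covered iff some path from $X$ to $Y$ in $\mathcal M$ avoids $S$. In particular, adding edges preserves coverage.
2. The parents of a node d-separate it from every earlier non-parent in a topological order.
3. Two DAGs are equivalent iff they have the same adjacencies and unshielded colliders.

Choose an ordered pair $(X,Y)$ uniformly, and then a uniform $s$-subset $S$ of the other nodes. Let $\sigma(H)$ be the maximum over $s$ of the probability that $H$ fails to cover $(X,Y\mid S)$.

## 3 Graph Design for Covering Dependencies

We first reduce upper bounds on $F$ to the design of sparse graphs with small $\sigma$. We then determine the cost of large Markov blankets and use it to find the leading constant.

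### 3.1 Use of Random Relabelling

The reduction is an instance of the alteration method [1].

**Lemma 1.** *For every DAG $H$ on $\mathbf V$, $F(n,N)\le |H|+N\sigma(H)$.*

*Proof.* Fix a list and relabel $H$ by a uniform permutation. Each listed dependency is uncovered with probability at most $\sigma(H)$, so some relabelling misses at most $N\sigma(H)$ of them. For each missed $(X,Y\mid S)$, join $X$ and $Y$ in the direction of a fixed topological order. ∎

We estimate $\sigma$ by the symmetry argument familiar from Bollobás's set-pair inequality [2]. If $I,J$ are disjoint subsets of $\mathbf V-\{X,Y\}$, then for every $s$, conditionally on $X,Y$,

$$\Pr[I\subseteq S,\ J\cap S=\emptyset]\le\binom{|I|+|J|}{|I|}^{-1}.\tag{1}$$

Indeed, all subsets of $I\cup J$ of size $|I|$ are equally likely to equal $S\cap(I\cup J)$.

**Theorem 1.** *Uniformly for $n\le N\le 2^n$,*
$$F(n,N)=\Theta\!\left(\frac{n\log N}{\log(2n/\log N)}\right).$$

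*Proof.* Take $n$ large. Put $y=2n/\log N\ge2$ and $\kappa=\log N/\log y$. Then $N=y^\kappa$, $n/\kappa=(y\log y)/2$, and $1\le\kappa\le n$.

*Upper bound.* If $y$ is below an absolute constant, then $\kappa=\Omega(n)$ and a complete DAG suffices. Otherwise $k=\lceil4\kappa\rceil$ satisfies $n/k\ge\max(25,\sqrt y)$. Put $p=\lceil\sqrt{kn}\rceil<n/2$ and order the nodes. Let $A\subseteq P$ be the first $k$ and first $p$ nodes. Let $Z\subseteq T$ be the last $k$ and last $p$ nodes, and let $w$ be the node just before $T$. Join each node of $A\cup Z\cup\{w\}$ to all other nodes, join all of $P$ to all of $T$, and direct edges forward. This DAG $H$ has $O(kn)$ edges.

Suppose $(X,Y\mid S)$ is uncovered, with $X$ before $Y$. Neither node lies in $A\cup Z\cup\{w\}$. If $Y$ precedes $w$, then $A$ consists of common parents and $w$ is a common child. Hence $A\subseteq S$ and $T\cap S=\emptyset$. If $Y\in T$, then $X\notin P$ and $w\in\mathcal M$, so each node of $P$ is adjacent in $\mathcal M$ to both $X$ and $Y$. Hence $P\subseteq S$, while the common children in $Z$ lie outside $S$. By (1),
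$$\sigma(H)\le2(k/p)^k\le2y^{-k/4}\le2/N.$$
Lemma 1 gives $F(n,N)=O(n\kappa)$.

*Lower bound.* Dependencies on disjoint pairs force $\lfloor n/2\rfloor$ edges, which suffices for $\kappa<32$. Otherwise put $k=\lfloor\kappa/16\rfloor$ and list all dependencies with $|S|<k$. Their number is at most
$$n^2(en/k)^k\le n^2(8ey\log y)^{\kappa/16}\le n^2\sqrt N\le N.$$
The last step holds because either $\log N\ge\sqrt n$, or $y\ge\sqrt n$ and so $N\ge n^{16}$. By fact 2, in a covering DAG every node after the first $k$ has at least $k$ parents. Thus $F(n,N)\ge k(n-k)$. ∎

### 3.2 The Cost of Large Markov Blankets

Fix integers $\mu\ge k\ge1$. Put $h=\lceil\mu/k\rceil$ and $r=\mu-(h-1)k$, so that $1\le r\le k$. Define $\beta=\beta(k,\mu)$ to be $0$ if $h\le k+1$, and otherwise

$$\beta=\frac{h-k-1}{\lambda},\qquad \lambda=\max\left\{2+\frac{k+1}{r},\ \ h-1+\frac{(k+1)(h-2)}{\mu-2k}\right\}.\tag{2}$$

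Call a node **good** if it has at least $k$ parents and its Markov blanket has at least $\mu$ nodes. We show that making almost all nodes good costs exactly $k+\beta$ edges per node in the limit.

For $h\ge k+2$ and $2\le i\le h-1$, put $d_i=(i-1)k+r$ and
$$\lambda_i=\frac{i(d_i+1)-k-1}{d_i-k}=i+\frac{k+1}{k}+\frac{(k+1)(1-r/k)}{(i-2)k+r}.$$
This is convex in $i$, and the two terms of the maximum in (2) are $\lambda_2$ and $\lambda_{h-1}$. So $\lambda=\max_i\lambda_i>h$, and $\beta<1$. Moreover, *some maximizing $i$ satisfies $h-i\le k$.* This is automatic for $h=k+2$. For larger $h$ it follows from $\lambda_{h-1}>h\ge k+3\ge\lambda_2$.

**Lemma 2.** *A DAG with $n$ nodes, all but $b$ of them good, has at least $(k+\beta)n-(k+1)b$ edges.*

*Proof.* For $h\le k+1$, count parents. For $h\ge k+2$ we use the mixed-integer rounding function of integer programming [8],
$$\varphi(qk+x)=q+\min(1,x/r)\qquad(0\le x<k).$$
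It is nondecreasing, with $\varphi(k)=1$, $\varphi(d_i)=i$ and $\varphi(\mu)=h$. It is also subadditive. This is clear when the remainders satisfy $x+x'<k$. Otherwise we need
$$1+\min(1,(x+x'-k)/r)\le\min(1,x/r)+\min(1,x'/r).$$
If $x\ge r$, this follows from $x+x'-k\le x'$, and symmetrically if $x'\ge r$. If both are below $r$, it follows from $r\le k$.

Let each node $W$, of in-degree $d_W$, give weight $\min(\varphi(d_W),h)$ to itself and weight $\min(\varphi(d_W),h-1)$ to each parent.

*A good node $X$ receives at least $h$.* Its own contribution is at least 1, so the claim holds if any contribution to it is truncated. Otherwise, note that its blanket has size at most $d_X+\sum_Wd_W$, summed over its children $W$. Subadditivity shows that it receives at least $\varphi(\mu)=h$.

*A node of in-degree $d\ge k$ gives a total of $g(d)\le k+1+\lambda(d-k)$.* Equality holds at $d=k$. For $k<d\le d_{h-1}$ we have $g(d)=(d+1)\varphi(d)$, so
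$$\frac{g(d)-k-1}{d-k}=\varphi(d)+(k+1)\frac{\varphi(d)-1}{d-k}.$$
For $d=(i-1)k+x$ with $0\le x\le r$, the last fraction equals $(i-2+x/r)/((i-2)k+x)$, which is nondecreasing in $x$. For $d_i\le d\le ik$, the function $\varphi$ is constant and the expression decreases. Hence the maximum is attained at some $d_i$, where the value is $\lambda_i\le\lambda$. For $d>d_{h-1}$,
$$g(d)\le(d+1)(h-1)+1\le g(d_{h-1})+h(d-d_{h-1}),$$
and the claim follows from $h<\lambda$.

Each of the at most $b$ nodes with $d<k$ gives at most $k+1$, which exceeds $k+1+\lambda(d-k)$ by at most $\lambda k$. If the DAG has $m$ edges, summing yields
$$h(n-b)\le(k+1)n+\lambda(m-kn)+\lambda kb.$$
Divide by $\lambda>h$ and rearrange. ∎

The matching construction must make nodes hard to cut off from the rest of the graph. Call paths with a common endpoint *independent* if they share no other node.

**Lemma 3.** *For every $\delta>0$ there is a DAG $\Gamma$ with at most $k+\beta$ edges per node, and a set of at most a $\delta$ fraction of its nodes, called ports, such that every non-port $X$ has*

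*(a) $k$ independent directed paths from ports to $X$;*

*(b) $\mu$ independent paths from $X$ to ports in the moral graph of $\Gamma$;*

*(c) a port among its descendants.*

*Proof.* We first build a multigraph with $L\ge\max(3,2/\delta)$ identical layers, with edges directed from each layer to the next. The ports are the first and last layers. Counting with multiplicity, we require:

- Each node outside the first layer has in-degree at least $k$.
- Each node outside the last layer has a child.
- Each non-port $X$ satisfies $d_X+\sum_{X\to W}d_W\ge\mu$.

If $h\le k+1$, use one node per layer and $k$ parallel edges between consecutive layers. This works because $k+k^2\ge\mu$.

Otherwise choose a maximizing $i$ with $j=h-i\le k$. Put $d=d_i=\mu-jk$ and $a=h-k-1$. Each layer has $M=i(d+1)-k-1=\lambda(d-k)$ nodes. Of these, $a$ are *large* and are to receive $d$ edges. The others are *small* and are to receive $k$. Outgoing edges are assigned as follows.

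| Nodes | Number | Edges to large | Edges to small | $d_X+\sum d_W$ |
|---|---|---|---|---|
| large | $a$ | $0$ | $j$ | $\mu$ |
| small | $da$ | $1$ | $j-1$ | $\mu$ |
| small | $M-(d+1)a$ | $0$ | $h-1$ | $hk$ |

The last count equals $(d+1)(k+1-j)-(k+1)\ge0$. There are $da$ edges to large nodes, and
$$ja+(j-1)da+(h-1)\big(M-(d+1)a\big)=(h-1)M-a(M+k)=k(M-a)$$
edges to small nodes. So the edges can be matched to the prescribed in-degrees. Their number between consecutive layers is $kM+a(d-k)=(k+\beta)M$.

Let $\Gamma$ be a finite covering graph of this multigraph with girth greater than $2L+2$. The standard construction is as follows. Since free groups are residually finite, the edges can be assigned elements of a finite group so that no nonempty reduced word of length at most $2L+2$ evaluates to the identity. Replace each node $U$ by the pairs $(U,\gamma)$, with $\gamma$ in the group. Replace each edge $e:U\to W$ by the edges $(U,\gamma)\to(W,\gamma e)$. Layers, degrees and proportions are preserved.

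For a non-port $X$ of $\Gamma$, take the following walks.

- For each parent $U$, start with $X,U$ and follow parents to the first layer.
- For each child $W$, start with $X,W$ and follow children to the last layer.
- For each other parent $U$ of a child $W$, start with $X,W,U$ and follow parents to the first layer.

These walks do not backtrack and have length at most $L+1$. By the girth condition, they meet only in their common initial segments. The first kind gives (a) and the second gives (c). In the third kind, replace $X,W,U$ by the moral edge $X,U$. All $d_X+\sum d_W\ge\mu$ paths are then independent, which gives (b). ∎

### 3.3 The Covering Graph

**Lemma 4.** *Fix integers $\mu\ge k\ge1$ and reals $0<\theta<1$, $\varepsilon>0$. Let $t=\lceil n^\theta\rceil$. For all large $n$ there is a DAG $H$ with*
$$|H|\le(2k+\beta+\varepsilon)n,\qquad\sigma(H)=O(t^{-\mu}+tn^{-k}).$$

*Proof.* Take $\Gamma$ from Lemma 3 for a small $\delta$. Arrange the nodes in consecutive blocks
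$$A,\quad B,\quad u,\quad Q,\quad w,\quad T,\quad C,\quad Z.$$
Here $u,w$ are single nodes, $|A|=\mu$, $|T|=t$, $|C|=\lceil2k/(1-\theta)\rceil$ and $|Z|=k-1$. The block $B$ consists of as many disjoint copies of $\Gamma$ as possible subject to $|Q|\ge\delta n$, each in topological order. Fix $P\subseteq Q$ with $|P|=\lceil n^{(1-\theta)/2}\rceil$. Add the following edges, all directed forward.

1. Join each node of $Z\cup\{w\}$ to every other node.
2. Join each node of $A$ to the rest of $A$, to all ports, to $u$, and to all of $Q$.
3. Join $u$ to all ports and to all of $Q$.
4. Join all of $P$ to all of $T$.
5. Join each node of $C$ to the rest of $Q\cup T\cup C$.

The copies of $\Gamma$ have at most $(k+\beta)n$ edges, and rule 1 adds at most $kn$. The other rules add $O(\delta n)+o(n)$ edges, where the first constant depends only on $k,\mu,\theta$. This gives the edge bound for small $\delta$.

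Condition on the pair $X,Y$, named so that $X$ comes first. We derive necessary conditions for $(X,Y\mid S)$ to be uncovered. Neither node lies in $Z\cup\{w\}$, and $Z\cap S=\emptyset$.

*Case 1: $Y$ precedes $w$.* Then $w$ is a common child, so $T\cap S=\emptyset$. Let $I$ consist of $A$ and any copies of $\Gamma$ containing $X$ or $Y$, with $X,Y$ removed. Its size is bounded independently of $n$.

Suppose $|S\cap I|<k$. Choose $v\in A-S$, taking $v=X$ if $X\in A$. Note that $Y\notin A$, since $A$ is a clique. Each of $X,Y$ is then equal to $v$, a child of $v$, or a non-port of $B$. In the last case, one of its paths in (a) avoids $S$. That path lies in $\mathcal M$ and begins at a child of $v$. So $X$ and $Y$ are connected through $v$ in $\mathcal M-S$, a contradiction. Thus $|S\cap I|\ge k$.

If $u\in\mathcal M$, then (c) puts all of $A\cup B$ in $\mathcal M$. The same argument with (b) gives $|S\cap I|\ge\mu$. If $u\notin\mathcal M$, then $Q$ is disjoint from $S\cup\{X,Y\}$.

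Therefore $S$ contains $\mu$ nodes of $I$ and avoids $T$, or contains $k$ nodes of $I$ and avoids $Q$. By (1) and a union bound over subsets of $I$, the conditional probability is $O(t^{-\mu}+n^{-k})$.

*Case 2: $Y\in T\cup C$.* This case has probability $O(t/n)$. Now $w\in\mathcal M$, so the nodes before $w$ form a clique of $\mathcal M$.

If $Y\in C$, then nonadjacency implies that $X$ precedes $w$ and is not in $Q$. Every node of $Q$ is a common neighbor of $X,Y$ in $\mathcal M$, so $Q\subseteq S$.

If $Y\in T$, then $X\notin P$. Every node of $P$ is a common neighbor in $\mathcal M$, whether $X$ precedes $w$ or lies in $T$. So $P\subseteq S$. If in addition $S$ meets $C$, then $Q\cup T$ is a clique of $\mathcal M$. In that event $X\notin Q\cup T$, and again $Q\subseteq S$.

Thus $S$ contains $Q$ and avoids $Z$, or contains $P$ and avoids $C$. By (1), the conditional probability is $O(n^{1-k}+|P|^{-|C|})=O(n^{1-k})$.

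Adding the two cases proves the bound, uniformly in $|S|$. ∎

### 3.4 Analysis for Polynomially Many Tests

**Theorem 2.** *Fix $c>1$, and put*
$$k=\lfloor c\rfloor,\qquad\rho=\frac{c-1}{k+1-c},\qquad\mu=\lfloor\rho\rfloor+1.$$
*Then $F(n,n^c)\le(2k+\beta(k,\mu)+o(1))\,n$. If $\rho$ is not an integer, then*
$$\lim_{n\to\infty}\frac{F(n,n^c)}{n}=2k+\beta(k,\mu).$$

*Proof.* Since $\rho\ge k-1$, we have $\mu\ge k$.

*Upper bound.* Since $\mu>\rho$, we can choose $\theta$ with $(c-1)/\mu<\theta<k+1-c$. The graph of Lemma 4 then has $n^c\sigma(H)=o(n)$. Apply Lemma 1 and let $\varepsilon\to0$.

*Lower bound.* If $\rho$ is not an integer, then $c>k$ and $\mu-1<\rho$. Choose $\theta$ with $k+1-c<\theta<1$ and $\theta(\mu-1)<c-1$, and put $t=\lceil n^\theta\rceil$. For some $\eta>0$, each of
$$n^{1-k},\qquad tn^{-k},\qquad t^{1-\mu}\tag{3}$$
is $\Omega(n^{1-c+\eta})$.

Draw a random dependency as follows. Choose an ordered pair $(X,Y)$ uniformly. Choose a size uniformly from $\{0,\dots,k-1\}$, and a uniform set $R\subseteq\mathbf V-\{X,Y\}$ of that size. Then use one of three rules, each with probability $1/3$:

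(i) $S=R$;

(ii) $S=\mathbf V-\{X,Y\}-R$;

(iii) $S$ contains each node other than $X,Y$ independently with probability $1/t$.

Fix $\varepsilon>0$. For each DAG $H$, fix a topological order and let $T$ be its last $t$ nodes. We consider three possible defects of $H$. The constants below do not depend on $H$.

*Defect 1: at least $\varepsilon n$ nodes have fewer than $k$ parents.* There are then $\Omega(n^2)$ pairs consisting of such a node $X$ and an earlier non-parent $Y$. The parents of $X$ separate each pair. So rule (i) produces an uncovered dependency with probability $\Omega(n^{1-k})$.

*Defect 2: at least $\varepsilon n$ nodes outside $T$ have fewer than $k$ children in $T$.* Let $X$ be such a node, and let $Z$ be the last $k-1$ nodes.

If every node of $Z$ is a child of $X$, then $X$ has no other child in $T$. Take $R=Z$ and any $Y\in T-Z$. These draws have total probability $\Omega(tn^{-k-1})$. Otherwise let $Y$ be the last node of $Z$ that is not a child of $X$, and let $R$ consist of the nodes after $Y$. Since $|R|\le k-2$, this draw has probability $\Omega(n^{-k})$.

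In both cases, under rule (ii), $\mathcal M$ is the moral graph of $H-R$. It does not join $X$ to $Y$, and all its other nodes lie in $S$. Summing over $X$, we get an uncovered dependency with probability $\Omega(tn^{-k})$.

*Defect 3: at least $\varepsilon n$ nodes of $H-T$ have Markov blankets of size less than $\mu$ in $H-T$.* With probability $\Omega(1)$, $X$ is such a node and $Y$ lies outside both $T$ and that blanket. Under rule (iii), $S$ then contains the blanket and avoids $T$ with probability at least $t^{1-\mu}(1-1/t)^t=\Omega(t^{1-\mu})$. In this event $\mathcal M$ is a subgraph of the moral graph of $H-T$. So $S$ contains all neighbors of $X$ in $\mathcal M$, and the dependency is uncovered.

Now list $\lfloor n^c\rfloor$ independent draws. By (3), a given DAG with a defect covers the list with probability at most $\exp(-\Omega(n^{1+\eta}))$. There are $\exp(O(n\log n))$ DAGs with at most $(2k+1)n$ edges. So for large $n$ there is a list such that every covering DAG has more than $(2k+1)n$ edges or has no defect.

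A DAG with no defect has at least $k(n-t-\varepsilon n)$ edges into $T$. All but $2\varepsilon n$ nodes of $H-T$ are good in $H-T$, so Lemma 2 gives
$$|H-T|\ge(k+\beta)(n-t)-2(k+1)\varepsilon n.$$
Since $\beta<1$, every covering DAG has at least $(2k+\beta-O(\varepsilon)-o(1))n$ edges. Let $\varepsilon\to0$. ∎

Since $F$ is monotone in $N$, the formula extends to the exceptional exponents in the interior of a step. The limit is $2k$ for $k<c<k+1-k/(k^2+k+1)$. As $c\uparrow k+1$ we have $\mu\to\infty$, so $\beta\to1$ through values below 1. The limit therefore has infinitely many jumps in each interval $(k,k+1)$. For $k=1$ it simplifies to $\max\{2,\,3\mu/(\mu+1)\}$.

## 4 Evaluation of the Minimum-Edge Criterion

For a target DAG $G$, let $\tau(G)$ be the least size of a set $\mathcal D\subseteq\mathcal D(G)$ such that every minimum-edge DAG covering $\mathcal D$ is equivalent to $G$. This is the number of correct rejections required when the tests are chosen with full knowledge of the target.

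### 4.1 Targets with Many Edges

**Corollary 1.** *Fix an integer $k\ge1$. Every DAG with at least $(2k+1)n$ edges has $\tau(G)\ge n^{k+1-o(1)}$, uniformly in $G$.*

*Proof.* By definition, $|G|\le F(n,\tau(G))$. For each $c\in(k,k+1)$, Theorem 2 gives $F(n,n^c)<(2k+1)n$ for large $n$. ∎

The IGES procedure of [11] makes $O(n^2)$ growth steps and runs $O(n^2)$ tests after each. Its cache therefore has $O(n^4)$ entries, and by Theorem 2 it is always covered by a DAG with at most $(8+o(1))n$ edges. This does not bound the output of IGES, which is a local search guided by a score. It shows that when IGES recovers a denser target, that target is not a minimum-edge graph for the cache.

### 4.2 Sparse Targets

**Proposition 1.** *Let $G$ have maximum in-degree at most $d$, where $d\ge1$. Suppose that $|H|\le|G|$ and that $H$ covers all dependencies of $G$ with $|S|\le3d+1$. Then $H$ is equivalent to $G$. Hence $\tau(G)\le n^{3d+3}$.*

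*Proof.* Fix a topological order of $H$. Call a node *light* if it has at most $3d+1$ parents in $H$, and *heavy* otherwise. Let $b$ be the number of heavy nodes.

If $Y$ is light and $X$ is an earlier non-parent, then the $H$-parents of $Y$ separate $X,Y$ in $H$, and hence also in $G$. So for $X$ before a light node $Y$, the edge $X\to Y$ is in $H$ whenever $X,Y$ are adjacent in $G$ or have a common $G$-parent later than $Y$.

Let $\ell$ be the number of edges of $H$ into light nodes. Let $x$ be the number of these whose endpoints are nonadjacent in $G$. For a heavy node $W$, let $q_W$ count its light $G$-children that precede it. These children form a clique in $H$, and at most $dq_W$ of their pairs are adjacent in $G$. Any pair has at most $d$ common $G$-parents. Therefore
$$dx\ge\sum_W\left(\binom{q_W}2-dq_W\right).$$
For every integer $q$,
$$q-\frac1d\left(\binom q2-dq\right)=\frac{q(4d+1-q)}{2d}\le2d+1,$$
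so $\sum_Wq_W\le x+(2d+1)b$.

Every edge of $G$ has a light later endpoint, or points into a heavy node, or is counted by some $q_W$. Thus
$$|G|\le(\ell-x)+db+x+(2d+1)b=\ell+(3d+1)b\le|H|-b.$$
It follows that $b=0$. Every adjacency of $G$ is then an adjacency of $H$, and since $|H|\le|G|$ the adjacencies coincide.

For each nonadjacent pair, the $H$-parents of the later node form a separator in both graphs. The middle node of an unshielded triple is a collider exactly when it lies outside such a separator. So the unshielded colliders also coincide. ∎

For an example, fix $d=4k+2$. Take $n/2$ sources and $n/2$ sinks, where each sink has $d$ parents. Corollary 1 and Proposition 1 give
$$n^{(d+2)/4-o(1)}\le\tau(G)\le n^{3d+3}.$$
Every edge belongs to an unshielded collider, so the essential graph is fully directed. With both outcomes of correct tests, the algorithm of [5] learns $G$ from $n^{O(1)}$ tests, where the exponent does not depend on $d$. The gap between the two kinds of evidence thus exceeds any fixed polynomial as $d$ grows.

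Bounded average degree does not suffice for a polynomial bound on $\tau$.

**Proposition 2.** *For $n=5p+7$ there is a DAG $G$ with fewer than $2n$ edges and $\tau(G)\ge\binom{2p}{p}$.*

*Proof.* Let $G$ have a set $U$ of $3p+4$ sources, three sinks $z_1,z_2,z_3$ that are children of all of $U$, and a set $W$ of $2p$ isolated nodes. Then $|G|=9p+12$. For each $p$-subset $P\subseteq W$, define $H_P$ by the edges
$$U\to\{z_1,z_3\},\qquad P\to\{z_1,z_2\},\qquad z_3\to W-P,\qquad z_i\to z_j\ \ (i<j).$$
It has $9p+11$ edges.

Consider a dependency of $G$. Neither endpoint lies in $W$. If both lie in $U$, then $S$ contains a sink. In $H_P$ this puts the common child $z_1$ in $\mathcal M$, so the dependency is covered. The only other pairs that are nonadjacent in $H_P$ consist of some $X\in U$ and $z_2$. If $H_P$ fails to cover $(X,z_2\mid S)$, then $S$ contains the set $P$ of common neighbors in $\mathcal M$. It also avoids $W-P$, since these nodes descend from the common child $z_3$. So $S\cap W=P$.

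Each dependency of $G$ therefore excludes at most one $H_P$, and all $\binom{2p}p$ of them must be excluded. ∎

## 5 Conclusion and Future Work

Polynomially many rejected independence hypotheses force only linearly many edges. For $n^c$ rejections, with $c>1$ outside a countable set, the exact rate has three parts. Almost every node needs $\lfloor c\rfloor$ parents, $\lfloor c\rfloor$ children near the end of the order, and a Markov blanket whose additional cost is $\beta$. A method that recovers denser targets from that many tests must draw on more than edge minimization over its cache, for example on accepted hypotheses, a degree bound or a score.

We have not determined the leading constant at the jumps, which include the integer exponents. It also remains open to find the best exponent in Proposition 1, and to find a graph parameter that determines $\log\tau(G)$ up to a constant factor.
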